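# PAC-Bayesian Collective Stability Without Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

London, Huang, Taskar and Getoor (2014) proved PAC-Bayes bounds for structured predictors that improve with both the number and the size of the training examples. Their argument combines a coupling construction, a martingale inequality with an exceptional set, and a union bound over a grid of parameters. We give a short proof that needs none of these. Its main ingredient is that a Hamming-Lipschitz function is a sum of bounded functions of the suffixes of its input. The proof covers both of their PAC-Bayes theorems, with smaller constants, and allows the stability constant to be chosen after seeing the data.

## 1 INTRODUCTION

London et al. (2014) proved that a structured predictor can generalize from a few large examples even when some hypotheses in its class are unstable. For $m$ examples, each consisting of $n$ weakly dependent variables, their main theorem (their Theorem 2) bounds the generalization error by

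$$\mathrm{O}\left(\Pr\{h\text{ is unstable}\}+\sqrt{\frac{D_{\mathrm{KL}}+\ln(2/\delta)}{mn}}\right),$$

where $D_{\mathrm{KL}}$ is the divergence of the posterior from the prior and $\delta$ is the failure probability. Their Theorem 3 also tolerates a rare set of unstable inputs.

The difficult step is to control how revealing one variable changes the expected loss. The loss depends jointly on all the variables, whereas the dependence assumption only controls total variation distances between distributions of suffixes. Earlier proofs bridge this gap by working on the distributions. We work on the function. Minimizing out its arguments one at a time writes it as a sum of bounded functions of suffixes, and the definition of total variation then applies to each summand.

We pair this observation with two known devices. A Lipschitz extension removes the bad inputs, and a Gaussian integral removes the free parameter. Both theorems then follow from one argument, with the square-root term of the main theorem reduced by a factor of $\sqrt3$. Beyond basic probability and standard measurability facts, we use only Hoeffding's lemma and the change of measure inequality. No result of London et al. is assumed.

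### 1.1 Related Work

The proof of London et al. (2014) uses a coupling of Fiebig (1993), treats bad inputs following Kutin (2002) and Vu (2002), and discretizes a free parameter following Seldin et al. (2012). London et al. (2016) later developed further bounds of this kind.

Our concentration inequality, Theorem 1, is known, and we are aware of two earlier routes to it. One is coupling (see Chazottes et al., 2007). For the coefficients used here, it needs a single coupling that is optimal for all suffixes at once. Kontorovich and Raginsky (2017) obtain this from the maximal coupling theorem of Goldstein (1979). The other route is the linear programming inequality of Kontorovich and Ramanan (2008). Its simplified proof (Kontorovich, 2006) is the closest precedent for ours. That proof uses a recursively defined functional and two inductions over a finite alphabet, and reaches countable alphabets by approximation.

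Lemma 1 replaces either construction with a telescoping sum. Approximating a function by its extrema over cylinder sets is a familiar idea in the theory of Gibbs measures (e.g., Bowen, 1975), but we have not seen it applied to this inequality.

The other devices are borrowed. The extension formula is due to McShane (1934), and Combes (2015) used it for functions that have bounded differences on a set of high probability. The Gaussian integral is standard (Wainwright, 2019, Theorem 2.6). The resulting moment bound was used in PAC-Bayesian analysis by Hellström and Durisi (2020), and for dependent data by Zitouni et al. (2025). Hypothesis-dependent scales appear in Haddouche et al. (2021).

## 2 PRELIMINARIES

An example is a random vector $\mathbf Z=(Z_i)_{i=1}^n$ with distribution $\mathbb P$, where $Z_i=(X_i,Y_i)\in\mathcal Z\triangleq\mathcal X\times\mathcal Y$. The training set $\hat{\mathbf Z}=(\mathbf Z^{(l)})_{l=1}^m$ has distribution $\mathbb P^m$. A hypothesis $h\in\mathcal H$ maps $\mathcal X^n$ to $\hat{\mathcal Y}^n$, where $\hat{\mathcal Y}\subseteq\mathbb R^k$. Given a loss $\ell:\mathcal Y\times\hat{\mathcal Y}\to\mathbb R_+$, let

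$$L(h,\mathbf z)\triangleq\frac1n\sum_{i=1}^n\ell(y_i,h_i(\mathbf x)),\qquad L(h,\hat{\mathbf Z})\triangleq\frac1m\sum_{l=1}^mL(h,\mathbf Z^{(l)}),\qquad\overline L(h)\triangleq\mathbb E\,L(h,\mathbf Z).$$

We write $\mathbb H$ for a prior on $\mathcal H$, fixed in advance, and $\mathbb Q$ for a posterior. Averaging over $h\sim\mathbb Q$ gives $L(\mathbb Q,\hat{\mathbf Z})$ and $\overline L(\mathbb Q)$.

As usual when conditional distributions are involved, we take the spaces to be standard Borel, and $L$ and the bad sets below to be Borel. Appendix C checks that the infima in our proofs are measurable.

## 3 COLLECTIVE STABILITY

Let $D_{\mathrm H}$ denote Hamming distance. A real function $\varphi$ is *$c$-Lipschitz* if $|\varphi(\mathbf z)-\varphi(\mathbf z')|\le c\,D_{\mathrm H}(\mathbf z,\mathbf z')$ throughout its domain. Collective stability is the corresponding condition for predictors:

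$$\|h(\mathbf x)-h(\mathbf x')\|_1\le\beta\,D_{\mathrm H}(\mathbf z,\mathbf z').\tag{1}$$

All four definitions in this paper are those of London et al. (2014).

**Definition 1.** The class $\mathcal H$ has *$(\mathbb Q,\eta,\beta)$ collective stability* if, for some $\mathcal B_{\mathcal H}\subseteq\mathcal H$ with $\mathbb Q(\mathcal B_{\mathcal H})\le\eta$, Equation 1 holds for all $h\notin\mathcal B_{\mathcal H}$ and all $\mathbf z,\mathbf z'\in\mathcal Z^n$.

**Definition 2.** The class $\mathcal H$ has *$(\mathbb P,\nu,\mathbb Q,\eta,\beta)$ collective stability*, with bad inputs $\mathcal B\subseteq\mathcal Z^n$, if $\mathbb P(\mathcal B)\le\nu$ and, for some $\mathcal B_{\mathcal H}\subseteq\mathcal H$ with $\mathbb Q(\mathcal B_{\mathcal H})\le\eta$, Equation 1 holds for all $h\notin\mathcal B_{\mathcal H}$ and all $\mathbf z,\mathbf z'\notin\mathcal B$.

The original definition conditions the event $\mathbf Z\in\mathcal B$ on $h\notin\mathcal B_{\mathcal H}$. This makes no difference, since the draws $\mathbf Z\sim\mathbb P$ and $h\sim\mathbb Q$ are independent.

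## 4 STATISTICAL TOOLS

A *filtration* $\boldsymbol\pi=(\pi_i)_{i=1}^n$ is a sequence of permutations of $\{1,\dots,n\}$ with $\pi_i(1:i)=\pi_{i+1}(1:i)$ for $i<n$. Thus the variables are revealed one at a time, and those still hidden may be reordered at each step. Total variation distance is $\|\mu-\mu'\|_{\mathrm{TV}}\triangleq\sup_A|\mu(A)-\mu'(A)|$.

**Definition 3.** The *dependency matrix* $\boldsymbol\Theta_n^{\boldsymbol\pi}$ is upper triangular, with $\theta_{i,i}=1$ and, for $i<j$,

$$\theta_{i,j}\triangleq\sup_{\substack{\mathbf z\in\mathcal Z^{i-1}\\ z,z'\in\mathcal Z}}\Big\|\mathbb P\big(\mathbf Z_{\pi_i(j:n)}\mid\mathbf Z_{\pi_i(1:i)}=(\mathbf z,z)\big)-\mathbb P\big(\mathbf Z_{\pi_i(j:n)}\mid\mathbf Z_{\pi_i(1:i)}=(\mathbf z,z')\big)\Big\|_{\mathrm{TV}}.$$

Its largest row sum is denoted $\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty$, and is at least 1.

These coefficients control bounded functions of suffixes. The next lemma shows that nothing more is needed.

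**Lemma 1.** *Every $c$-Lipschitz function $\varphi:\mathcal Z^r\to\mathbb R$ can be written as*

$$\varphi(\mathbf z)=\inf\varphi+\sum_{j=1}^r\psi_j(z_j,\dots,z_r),\qquad0\le\psi_j\le c.$$

**Theorem 1.** *Let $\varphi:\mathcal Z^n\to\mathbb R$ be $c$-Lipschitz, and either Borel or the infimum of a Borel function over an auxiliary argument. For every filtration $\boldsymbol\pi$ and every $\tau\in\mathbb R$,*

$$\mathbb E\,e^{\tau(\varphi(\mathbf Z)-\mathbb E\varphi(\mathbf Z))}\le\exp\left(\frac{n\tau^2c^2\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty^2}{8}\right).$$

Both are proved in Appendix A.

## 5 PAC-BAYES BOUNDS

We derive both theorems from one proposition. The argument is outlined here and given in full in Appendix B.

For each hypothesis $h$, we extend its loss from the good inputs to a Lipschitz function on all inputs. We then rescale the generalization gap of the extension, using the Lipschitz constant that belongs to $h$. By Theorem 1, the rescaled gap $W_h$ satisfies $\mathbb E\,e^{tW_h}\le e^{t^2/2}$. Averaging over a Gaussian $t$ gives $\mathbb E\,e^{3W_h^2/8}\le2$, and a change of measure bounds $\mathbb E_{h\sim\mathbb Q}W_h^2$ for all posteriors at once. Stable and unstable hypotheses are distinguished only in the last line.

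**Definition 4.** A loss $\ell$ is *$(M,\Lambda)$-admissible* if any two of its values differ by at most $M$, and $|\ell(y,\hat y)-\ell(y,\hat y')|\le\Lambda\|\hat y-\hat y'\|_1$ for all $y,\hat y,\hat y'$.

Throughout this section, fix $m,n\ge1$, a filtration $\boldsymbol\pi$, a number $\delta\in(0,1)$, a prior $\mathbb H$ and an $(M,\Lambda)$-admissible loss.

**Proposition 1.** *Fix $\mathcal B\subseteq\mathcal Z^n$ and let $p\triangleq\mathbb P(\mathcal B)$. With probability at least $1-\delta-mp$ over $\hat{\mathbf Z}$, all $(\mathbb Q,\eta,\beta)$ for which $\mathcal H$ has $(\mathbb P,p,\mathbb Q,\eta,\beta)$ collective stability with bad inputs $\mathcal B$ satisfy*

$$\overline L(\mathbb Q)-L(\mathbb Q,\hat{\mathbf Z})\le(\eta+p)M+(M+\Lambda\beta)\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty\sqrt{\frac{2}{3mn}\left(D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln\frac2\delta\right)}.\tag{2}$$

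### 5.1 $\mathbb Q$ Collective Stability Bounds

The case $\mathcal B=\emptyset$ gives the main theorem.

**Theorem 2** (London et al., 2014, Theorem 2). *With probability at least $1-\delta$ over $\hat{\mathbf Z}$, all $(\mathbb Q,\eta,\beta)$ for which $\mathcal H$ has $(\mathbb Q,\eta,\beta)$ collective stability satisfy*

$$\overline L(\mathbb Q)-L(\mathbb Q,\hat{\mathbf Z})\le\eta M+\frac{2(M+\Lambda\beta)\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty}{\sqrt{2mn}}\sqrt{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln\frac2\delta}.\tag{3}$$

Indeed, the last term of Equation 3 is $\sqrt3$ times that of Equation 2. One event serves all $\eta$, $\beta$ and $\mathcal B_{\mathcal H}$, so these may depend on the training set. This matters when stability is determined by learned weights.

### 5.2 $(\mathbb P,\mathbb Q)$ Collective Stability Bounds

For general $\mathcal B$, Proposition 1 gives the second theorem.

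**Theorem 3** (London et al., 2014, Theorem 3). *Fix $\mathcal B\subseteq\mathcal Z^n$ and let $\epsilon(\nu)\triangleq2\nu(mn)^2$. With probability at least $1-\delta$ over $\hat{\mathbf Z}$, all $(\nu,\mathbb Q,\eta,\beta)$ for which $\epsilon(\nu)<\delta$ and $\mathcal H$ has $(\mathbb P,\nu,\mathbb Q,\eta,\beta)$ collective stability with bad inputs $\mathcal B$ satisfy*

$$\overline L(\mathbb Q)-L(\mathbb Q,\hat{\mathbf Z})\le\eta M+\frac{4(M+\Lambda\beta)\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty}{\sqrt{2mn}}\sqrt{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln\frac{2}{\delta-\epsilon(\nu)}}.\tag{4}$$

Proposition 1 is stronger, since the bad inputs cost only $mp$ in confidence instead of $2p(mn)^2$. The original statement does not say when $\mathcal B$ is chosen. We fix it in advance, because the theorem is false if it may be chosen along with the posterior (Section 6.1).

## 6 EXAMPLES

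Two examples explain our treatment of bad inputs. Neither is used in the proofs.

### 6.1 Posterior-Dependent Bad Inputs

Let $m=1$, $\delta=1/2$ and $K=8n^2$. Let the $X_i$ be independent and uniform on $\{1,\dots,K\}$, let $\mathcal Y$ be a singleton, and let $\ell(y,\hat y)=\hat y$ on $\hat{\mathcal Y}=[0,1]$. Then $M=\Lambda=\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty=1$. Take the uniform prior on $h_1,\dots,h_K$, where $h_a$ outputs all zeros if $x_1=a$ and all ones otherwise.

After observing $X_1=a$, concentrate $\mathbb Q$ on $h_a$ and choose $\mathcal B=\{x_1=a\}$. Definition 2 holds with $\nu=1/K$ and $\eta=\beta=0$, and $\epsilon(\nu)=1/4<\delta$. The left side of Equation 4 is $1-1/K$, while the right side is $\sqrt{8\ln(64n^2)/n}$. For large $n$, the bound would fail on every training set.

### 6.2 Conditioning on Good Inputs

London et al. handle bad inputs through an auxiliary inequality, their Theorem 1. It concerns a function $\varphi$ whose values differ by at most $\alpha$ and which is $\beta$-Lipschitz outside a set of probability at most $\nu$. It asserts that, conditioned on avoiding some set $\mathcal B_\lambda$ of probability at most $n\nu/\lambda$, the inequality of our Theorem 1 holds with $c=2\lambda\alpha+\beta$, still centered at the unconditional mean.

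As printed, this is too strong. Take $n=1$ and $\varphi(Z)=Z\sim\mathrm{Bernoulli}(0.1)$, with $\alpha=1$, $\beta=0$, $\nu=0.1$ and $\lambda=0.2$. Then $\mathcal B_\lambda$ is $\emptyset$ or $\{1\}$. At $\tau=-1$, the conditional moment is respectively $0.9e^{0.1}+0.1e^{-0.9}\approx1.035$ or $e^{0.1}\approx1.105$. Both exceed the asserted bound $e^{0.02}\approx1.020$. Our proof never conditions on the good inputs, and the term $pM$ in Equation 2 pays for the change of mean.

## 7 CONCLUSION

Both PAC-Bayesian collective stability bounds follow from a telescoping sum of partial infima and a few standard steps. The sum expresses the loss in exactly the terms that the dependency matrix controls, so no coupling is needed. Rescaling each hypothesis by its own Lipschitz constant then makes the bounds uniform over the stability parameters at no cost.

## References

D. Bertsekas and S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, 1978.

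R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Springer, 1975.

J. Chazottes, P. Collet, C. Külske, and F. Redig. Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 137:201–225, 2007.

R. Combes. An extension of McDiarmid's inequality. arXiv:1511.05240, 2015.

M. Donsker and S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time. *Communications on Pure and Applied Mathematics*, 28(1):1–47, 1975.

D. Fiebig. Mixing properties of a class of Bernoulli processes. *Transactions of the American Mathematical Society*, 338:479–492, 1993.

S. Goldstein. Maximal coupling. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 46:193–204, 1979.

M. Haddouche, B. Guedj, O. Rivasplata, and J. Shawe-Taylor. PAC-Bayes unleashed: Generalisation bounds with unbounded losses. *Entropy*, 23(10):1330, 2021.

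F. Hellström and G. Durisi. Generalization bounds via information density and conditional information density. arXiv:2005.08044, 2020 (corrected version).

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. Kontorovich. A linear programming inequality with applications to concentration of measure. arXiv:math/0610712, 2006.

A. Kontorovich and M. Raginsky. Concentration of measure without independence: A unified approach via the martingale method. In *Convexity and Concentration*. Springer, 2017.

A. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 36(6):2126–2158, 2008.

S. Kutin. Extensions to McDiarmid's inequality when differences are bounded with high probability. Technical report, University of Chicago, 2002.

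B. London, B. Huang, B. Taskar, and L. Getoor. PAC-Bayesian collective stability. In *Artificial Intelligence and Statistics*, pages 585–594, 2014.

B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. *Journal of Machine Learning Research*, 17(221):1–52, 2016.

E. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, and P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 58(12):7086–7093, 2012.

V. Vu. Concentration of non-Lipschitz functions and applications. *Random Structures and Algorithms*, 20(3):262–316, 2002.

M. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint.* Cambridge University Press, 2019.

A. Zitouni, M. Hennequin, J. Agoun, R. Horache, N. Kabachi, and O. Rivasplata. PAC-Bayesian reinforcement learning trains generalizable policies. arXiv:2510.10544, 2025.

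## A PROOFS FROM SECTION 4

### A.1 Proof of Lemma 1

A $c$-Lipschitz function on $\mathcal Z^r$ is bounded, so we may define

$$\varphi_j(z_j,\dots,z_r)\triangleq\inf_{z_1,\dots,z_{j-1}}\varphi(\mathbf z),\qquad j=1,\dots,r+1.$$

Changing $z_j$ moves $\varphi_j$ by at most $c$, and $\varphi_{j+1}=\inf_{z_j}\varphi_j$. Hence $\psi_j\triangleq\varphi_j-\varphi_{j+1}$ lies in $[0,c]$. These functions sum to $\varphi_1-\varphi_{r+1}=\varphi-\inf\varphi$. ∎

### A.2 Proof of Theorem 1

We use Hoeffding's (1963) lemma: if $V$ has mean zero and lies in an interval of length $b$, then $\mathbb E\,e^{\tau V}\le e^{\tau^2b^2/8}$.

Let $V_0\triangleq\mathbb E\varphi(\mathbf Z)$ and $V_i\triangleq\mathbb E[\varphi(\mathbf Z)\mid\mathbf Z_{\pi_i(1:i)}]$. Since $\boldsymbol\pi$ is a filtration, this is a martingale, and $V_n=\varphi(\mathbf Z)$. Fix $i$ and the values of $\mathbf Z_{\pi_i(1:i-1)}$. Lemma 1, applied to the remaining variables in the order $\pi_i$, gives

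$$\varphi(\mathbf Z)=\text{const}+\sum_{j=i}^n\psi_j(\mathbf Z_{\pi_i(j:n)}),\qquad0\le\psi_j\le c.$$

Because $\psi_j=\int_0^c\mathbb 1\{\psi_j>t\}\,dt$, its expectations under two distributions differ by at most $c$ times their total variation distance. Changing the revealed value of $Z_{\pi_i(i)}$ therefore moves the conditional expectation of $\psi_j$ by at most $c\,\theta_{i,j}$. This includes $j=i$, where $\theta_{i,i}=1$.

Summing over $j$ shows that, given $\mathbf Z_{\pi_i(1:i-1)}$, the increment $V_i-V_{i-1}$ lies in an interval of length $c\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty$. By Hoeffding's lemma,

$$\mathbb E\left[e^{\tau(V_i-V_{i-1})}\mid\mathbf Z_{\pi_i(1:i-1)}\right]\le\exp\left(\tau^2c^2\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty^2/8\right).$$

Applying this for $i=n,\dots,1$ proves the theorem. ∎

## B PROOFS FROM SECTION 5

We use the change of measure inequality (Donsker and Varadhan, 1975): for bounded measurable $f$,

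$$\mathbb E_{\mathbb Q}f\le D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln\mathbb E_{\mathbb H}\,e^f.\tag{5}$$

When the divergence is finite, this is Jensen's inequality for the logarithm of $e^f/(d\mathbb Q/d\mathbb H)$ under $\mathbb Q$.

### B.1 Proof of Proposition 1 and Theorem 2

Assume $M>0$ and $p<1$, since otherwise there is nothing to prove.

**Lipschitz constants.** For each $h\in\mathcal H$, let $c_h$ be the least $c\ge M$ such that $L(h,\cdot)$ is $(c/n)$-Lipschitz on $\mathcal Z^n\setminus\mathcal B$. It is finite, because $c=nM$ qualifies. Changing first the labels and then the predictions gives

$$n\,|L(h,\mathbf z)-L(h,\mathbf z')|\le M\,D_{\mathrm H}(\mathbf z,\mathbf z')+\Lambda\|h(\mathbf x)-h(\mathbf x')\|_1.$$

So $c_h\le M+\Lambda\beta$ whenever $h$ satisfies Equation 1 outside $\mathcal B$.

**Extension.** Let

$$g_h(\mathbf z)\triangleq\inf_{\mathbf z'\notin\mathcal B}\left\{L(h,\mathbf z')+\frac{c_h}{n}D_{\mathrm H}(\mathbf z,\mathbf z')\right\}.$$

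(When $\mathcal B=\emptyset$, this is just $L(h,\mathbf z)$.) As an infimum of $(c_h/n)$-Lipschitz functions, $g_h$ is $(c_h/n)$-Lipschitz on $\mathcal Z^n$. It equals $L(h,\cdot)$ outside $\mathcal B$, and is at least $L(h,\cdot)-M$ everywhere. Hence

$$\overline L(h)\le\mathbb E\,g_h(\mathbf Z)+pM.\tag{6}$$

**Exponential moment.** Define

$$\sigma\triangleq\frac{\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty}{2\sqrt{mn}},\qquad W_h\triangleq\frac1{m\sigma c_h}\sum_{l=1}^m\left(\mathbb E\,g_h(\mathbf Z)-g_h(\mathbf Z^{(l)})\right),$$

and note that $|W_h|\le1/\sigma$. Apply Theorem 1 to $g_h$ with $\tau=-t/(m\sigma c_h)$. Each of the $m$ independent examples contributes a factor of at most $e^{t^2/(2m)}$, so $\mathbb E\,e^{tW_h}\le e^{t^2/2}$ for all real $t$. With an independent Gaussian $G$ of mean $0$ and variance $3/4$,

$$\mathbb E\,e^{3W_h^2/8}=\mathbb E\,e^{GW_h}\le\mathbb E\,e^{G^2/2}=(1-3/4)^{-1/2}=2.$$

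**Change of measure.** Average over $h\sim\mathbb H$ and apply Markov's inequality. With probability at least $1-\delta-mp$, we have $\mathbb E_{h\sim\mathbb H}\,e^{3W_h^2/8}\le2/\delta$ and no training example lies in $\mathcal B$. On this event, Equation 5 gives, for every $\mathbb Q$,

$$\left(\mathbb E_{h\sim\mathbb Q}|W_h|\right)^2\le\mathbb E_{h\sim\mathbb Q}W_h^2\le\frac83\left(D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln\frac2\delta\right).\tag{7}$$

On the same event, $g_h$ agrees with $L(h,\cdot)$ on the training set. By Equation 6, the gap $\overline L(h)-L(h,\hat{\mathbf Z})$ is thus at most $pM+\sigma c_hW_h$ for every $h$. It is also at most $M$. For any $\beta$ and $\mathcal B_{\mathcal H}$ as in Definition 2, it follows that

$$\overline L(h)-L(h,\hat{\mathbf Z})\le M\,\mathbb 1\{h\in\mathcal B_{\mathcal H}\}+pM+\sigma(M+\Lambda\beta)|W_h|.$$

Averaging over $h\sim\mathbb Q$ and using Equation 7 yields Equation 2. Taking $\mathcal B=\emptyset$ yields Theorem 2. ∎

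### B.2 Proof of Theorem 3

Let $p=\mathbb P(\mathcal B)$. Every eligible $\nu$ is at least $p$, so we may assume $\epsilon(p)<\delta$. Apply Proposition 1 with $\delta-\epsilon(p)$ in place of $\delta$. Since $mp\le\epsilon(p)$, its conclusion holds with probability at least $1-\delta$.

Write the last term of Equation 4 as $2T$. Since $\epsilon(p)\le\epsilon(\nu)$, the square-root term supplied by Proposition 1 is at most $T/\sqrt3$. Also, because $\epsilon(p)<1$, $\|\boldsymbol\Theta_n^{\boldsymbol\pi}\|_\infty\ge1$ and $2\ln2>1$,

$$pM\le\frac{M}{2(mn)^2}\le\frac{M}{\sqrt{mn}}\le T.$$

The gap is therefore at most $\eta M+T+T/\sqrt3\le\eta M+2T$. ∎

## C MEASURABILITY

For countable spaces there is nothing to check. For standard Borel spaces, we use three standard facts (Bertsekas and Shreve, 1978, Chapter 7).

1. The infimum or supremum of a Borel function over some of its arguments is universally measurable.
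2. Compositions of universally measurable maps are universally measurable.
3. Bounded or nonnegative universally measurable functions can be integrated against Borel probability measures and kernels, and iterated integration is valid.

The Hamming distance is Borel, and $c_h$ is the larger of $M$ and a supremum of Borel difference quotients. So $h\mapsto c_h$ is universally measurable by fact 1. The formula for $g_h(\mathbf z)$, with $c_h$ replaced by a free variable, is also covered by fact 1. Fact 2 then gives joint measurability of $g_h(\mathbf z)$ in $(h,\mathbf z)$.

For fixed $h$, the function $g_h$ is an infimum of a Borel function, as Theorem 1 requires. Partial infima of such a function have the same form, so the $\psi_j$ in Appendix A.2 are universally measurable. Fact 3 now justifies every expectation above.
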